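\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf Multi-Defender Reconnaissance Game with\\ Arbitrary Target and Convex Retreat Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the reconnaissance game, in which an Intruder tries to come close to a target region and then reach a retreat region without being captured. Lee and Bakolas solved the planar game with one faster Defender, point capture, and two parallel half-planes. We solve the game in $\bR^n$ for an arbitrary closed target, any closed convex retreat region, and any finite team of faster Defenders with individual speeds and capture radii. The agents have simple motion with bounded speed, and the Intruder chooses when to end its mission in the retreat region. Termination at first entry is also covered when that region is a half-space. The Value is the distance from the target to an explicit union of ellipsoids, and one nonanticipative strategy of the Defenders is optimal for all targets at once. For convex targets, continuous state-feedback laws are obtained for the approach phase. Convexity of the retreat region is shown to be necessary for the formula to hold for all targets and initial states.
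\end{abstract}

\section{Introduction} \label{sec:intro}

An agent on a reconnaissance mission must come back. The useful question is therefore which points it can visit while keeping a safe way home. Some such points are easy to find: the agent can visit a point if a path through it reaches the safe zone before any opponent can get to the end of that path. It is much less clear whether the agent can do better by feinting, since its opponents know neither where it will turn nor where it will leave. This paper shows that, against faster opponents, feints never help if the safe zone is convex, and that they sometimes do for every other closed safe zone.

\textit{Literature review}: Without the obligation to return, the problem is the target guarding game of Isaacs \cite{isaacs}, which is governed by the dominance region of the slower agent. Dorothy et al.\ \cite{dorothy} gave a feedback law that achieves point capture arbitrarily near the initial Apollonius disk, and so solved that game for targets of any shape. Huang et al.\ \cite{huang} obtained exact confinement in the plane, for any capture radius, with a nonanticipative strategy. For convex targets, the rule of heading for the best point of the dominance region was justified in \cite{leeconvex,fu}, and a discrete-time version was recently proved optimal by Ivanov and Koshkin \cite{ivanov}.

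Less is known when a return is required. Plante and Levis \cite{plante} treated a point target in open loop by splitting the game into phases, and two-stage capture-the-flag games were studied in \cite{ctf1,ctf2}. The closest work is that of Lee and Bakolas \cite{lee}. They consider one Defender with speed ratio $\alpha>1$ and zero capture radius, the target $\{y\ge l\}$, and the retreat region $\{y\le 0\}$ in the plane. Their main theorem gives the Value
\begin{align} \label{eq:LB}
 l-\frac12\left(y_I+\sqrt{\frac{(x_I-x_D)^2}{\alpha^2-1}+\frac{y_D^2}{\alpha^2}}\right),
\end{align}
together with feedback strategies, at states where retreat is possible and \eqref{eq:LB} is nonnegative. We are not aware of a solution for general regions or for several Defenders.

\textit{Statement of contributions}: We work in $\bR^n$ with finitely many faster Defenders and arbitrary capture radii, and let the Intruder choose its retreat time.
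\begin{enumerate}
\item For every closed convex retreat region and every closed target, we find the Value at all initial states and construct a saddle point (Theorem \ref{theo:main}). The first-entry termination rule of \cite{lee} is covered whenever the retreat region does not block the optimal approach, which is always so for a half-space (Corollary \ref{cor:first}).
\item If the target is convex as well, we give continuous state-feedback equilibrium laws for the approach phase (Theorem \ref{theo:feedback}).
\item For every nonconvex closed retreat region, the formula for the Value fails for some initial state and some two-point target (Theorem \ref{theo:sharp}). It remains true without convexity if the target is a half-space and a parallel hyperplane separates the retreat region from the target and the Intruder (Theorem \ref{theo:half}).
\end{enumerate}
Formula \eqref{eq:LB} is recovered as a special case (Corollary \ref{cor:team}).

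The main new step is a comparison inequality for two extremal round trips (Lemma \ref{lem:compare}). It plays the role that the angle comparison of \cite[Lemma 8]{huang} plays for one-way trips, and Kirszbraun's extension theorem turns it into a strategy. The division into phases comes from \cite{plante,lee}. Reflection of paths is classical, as is the idea of guarding a set by occupying a Lipschitz image of the opponent's position (see, e.g., \cite{aigner}).

\textit{Outline}: Section \ref{sec:probform} defines the game. Section \ref{sec:II} treats the retreat phase, and Section \ref{sec:I} treats the approach phase and contains the main results. Section \ref{sec:closed} derives explicit formulas, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation} \label{sec:probform}

The game is played in $\bR^n$, $n\ge2$, by one Intruder and $N\ge1$ Defenders. Their positions $X(t)$ and $D_i(t)$ obey
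\begin{align} \label{eq:dyn}
 \dot X=u,\quad X(0)=x,\qquad \dot D_i=\alpha_i v_i,\quad D_i(0)=d_i,
\end{align}
where $\alpha_i>1$ and the controls are measurable with $|u|\le1$ and $|v_i|\le1$. Speeds are thus bounded, whereas in \cite{lee} they are constant. The initial state is $\mbx=(x,d_1,\dots,d_N)$. Defender $i$ has capture radius $\rho_i\ge0$, and \textit{capture} occurs at time $t$ if $|X(t)-D_i(t)|\le\rho_i$ for some $i$. The game starts from a state without capture. The definitions below make sense at every state, however, and we will also apply them at later times.

The \textit{target region} $\cT$ and the \textit{retreat region} $\cR$ are nonempty closed sets. The Intruder selects a path and a final time $t_f\in[0,\infty)$. The play is \textit{successful} if $X(t_f)\in\cR$ and there is no capture at any time $t<t_f$. As in \cite{lee}, ties go to the Intruder. The payoff, which the Intruder minimizes and the Defenders maximize, is
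\begin{align} \label{eq:payoff}
 J=\begin{cases}\displaystyle\min_{t\in[0,t_f]}\dist(X(t),\cT)&\text{if the play is successful,}\\ +\infty&\text{otherwise.}\end{cases}
\end{align}
Under the alternative \textit{first-entry rule}, used in \cite{lee}, $t_f$ must be the first time at which $X(t)\in\cR$. That rule applies only where we say so.

A \textit{strategy} of the Defenders assigns admissible paths $D_i$ to each admissible path $X$. It must be nonanticipative: for every $t$, the paths $D_i$ on $[0,t]$ depend only on $X$ on $[0,t]$. We say that the game has \textit{Value} $V\in[0,\infty]$ if the Intruder has a path and a final time giving $J\le V$ against all paths of the Defenders, and the Defenders have a strategy giving $J\ge V$ against all choices of the Intruder. Such a pair is a saddle point.

Define
\begin{align}
 \tau_i(p)&=\frac{|p-d_i|-\rho_i}{\alpha_i},\qquad \tau(p)=\min_i\tau_i(p),\\
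 h(z)&=\max_{p\in\cR}\big(\tau(p)-|z-p|\big). \label{eq:h}
\end{align}
When it is nonnegative, $\tau(p)$ is the earliest time at which the team can threaten $p$. Likewise, $h(z)$ is the latest time at which the Intruder can leave $z$ and still reach some point of $\cR$ by its deadline. Since $\tau$ is Lipschitz with constant $1/\min_i\alpha_i<1$, the maximum in \eqref{eq:h} is attained and $h\le\tau$. The function $h$ is $1$-Lipschitz. The \textit{reconnaissance set} is
\begin{align} \label{eq:E}
 \cE=\{z:|z-x|\le h(z)\}=\bigcup_{p\in\cR}\{z:|x-z|+|z-p|\le\tau(p)\}.
\end{align}
It is a union of solid ellipsoids, possibly degenerate or empty, with the common focus $x$. It is closed and lies in the bounded dominance region $\cA=\{z:|z-x|\le\tau(z)\}$, so it is compact. Because $h$ is $1$-Lipschitz, $\cE$ is nonempty if and only if $h(x)\ge0$, and then $x\in\cE$. We set $\dist(\emptyset,\cT)=+\infty$.

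\begin{lemma} \label{lem:safe}
Let $p\in\cR$ and $t_f=|x-z|+|z-p|\le\tau(p)$. If the Intruder moves at unit speed along $[x,z]$ and then along $[z,p]$, the play is successful whatever the Defenders do. In particular, the Intruder can guarantee $J\le\dist(\cE,\cT)$.
\end{lemma}
\begin{proof}
For $t<t_f$ and every $i$,
\[
 |X(t)-D_i(t)|\ge|p-d_i|-(t_f-t)-\alpha_it\ge\rho_i+(\alpha_i-1)(t_f-t)>\rho_i. \qedhere
\]
\end{proof}

Our task is to find a matching strategy for the Defenders. We begin with the retreat phase, since the approach phase is built on it.

\section{Phase II: Retreat Phase} \label{sec:II}

It is known that faster pursuers can confine an evader to its dominance region \cite{dorothy,huang}. We need a form of this fact that also decides ties, and we include a short proof. It uses \textit{Kirszbraun's theorem} \cite{kirszbraun}: an $L$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has an $L$-Lipschitz extension to the whole space.

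\begin{theorem} \label{theo:II}
From any state, with or without capture, the Defenders have a strategy with the following property. If $t_1>0$ and $q=X(t_1)$ satisfy $\tau(q)\le|q-x|$ and $\tau(q)<t_1$, then capture occurs at all times sufficiently close to $t_1$.
\end{theorem}
\begin{proof}
Let $P_i$ be the nearest-point projection onto the closed ball of radius $\rho_i$ about the origin, and put $\pi_i(q)=q-P_i(q-d_i)$. The map $\pi_i$ is $1$-Lipschitz, because $\mathrm{id}-P_i$ is. Moreover,
\[
 |\pi_i(q)-q|\le\rho_i,\qquad |\pi_i(q)-d_i|=\alpha_i\max\{\tau_i(q),0\}.
\]
Give $\bR\times\bR^n$ the Euclidean norm $\|(t,q)\|_i^2=(\alpha_i^2-1)t^2+|q|^2$. Set $\Psi_i(0,x)=d_i$, and set $\Psi_i(t,q)=\pi_i(q)$ whenever
\begin{align} \label{eq:Si}
 |\pi_i(q)-d_i|^2\le(\alpha_i^2-1)t^2+|q-x|^2.
\end{align}
These prescriptions are consistent and define a $1$-Lipschitz map. Extend it by Kirszbraun's theorem and let $D_i(t)=\Psi_i(t,X(t))$. This path starts at $d_i$ and is $\alpha_i$-Lipschitz, so we have defined a strategy.

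Given $t_1$ and $q$ as in the statement, choose $i$ with $\tau_i(q)=\tau(q)$, and let $\sigma=\max\{\tau_i(q),0\}$. Then $\sigma\le|q-x|$ and $\sigma<t_1$, so $\alpha_i^2\sigma^2<(\alpha_i^2-1)t_1^2+|q-x|^2$. Thus \eqref{eq:Si} holds at $(t,X(t))$ for all $t$ near $t_1$. At those times $D_i(t)=\pi_i(X(t))$, which is a capture.
\end{proof}

\begin{remark} \label{rem:tie}
Suppose that $h(x)\le0$ and the Defenders use this strategy. Every $q\in\cR$ satisfies $\tau(q)\le|q-x|$. Hence a successful play that ends at $q$ at a time $t_f>0$ must have $\tau(q)=|q-x|=t_f$. This means that $h(x)=0$, that $q$ attains the maximum defining $h(x)$, and that the Intruder has moved along $[x,q]$. A successful play with $t_f=0$ would give $x\in\cR$ and $\tau(x)\le h(x)\le0$, which is impossible from a state without capture.
\end{remark}

\section{Phase I: Approach Phase} \label{sec:I}

In Subsections \ref{sec:points}--\ref{sec:feedback}, $\cR$ is assumed to be convex. We will repeatedly use the identity
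\begin{align} \label{eq:cos}
 |su-tv|^2=(s-t)^2+st\,|u-v|^2,\qquad |u|=|v|=1.
\end{align}

\subsection{Optimal Retreat Points} \label{sec:points}

Imagine a fictitious Intruder that travels along the line of the optimal retreat from time $0$, instead of joining that line at the turning point. The next lemma shows that, if the relevant Defenders head for the optimal retreat point, this Intruder never has another way into $\cR$.

\begin{lemma} \label{lem:image}
At any state, let $z$ satisfy $a:=h(z)\ge0$. Then the maximizer $p=p(z)$ in \eqref{eq:h} is unique. Suppose that $p\ne z$, and put
\[
 \ell=\tau(p)=a+|p-z|,\qquad e=\frac{p-z}{|p-z|},\qquad I=\{i:\tau_i(p)=\ell\},\qquad m_i=\frac{p-d_i}{|p-d_i|}\quad(i\in I).
\]
For $0\le t<\ell$, let $y(t)=p-(\ell-t)e$ and $w_i(t)=d_i+\alpha_itm_i$. Then for every $q\in\cR\setminus\{p\}$ there is $i\in I$ such that
\begin{align} \label{eq:critical}
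 |q-w_i(t)|<\alpha_i|q-y(t)|+\rho_i,\qquad 0\le t<\ell.
\end{align}
For $q=p$, the two sides of \eqref{eq:critical} are equal for all $i\in I$. In particular, the \textit{image point} $y=y(0)=z-ae$ satisfies
\begin{align} \label{eq:image}
 \tau(q)\le|q-y|\quad\text{for all }q\in\cR,\qquad\text{with equality exactly at }q=p,
\end{align}
and hence $h(y)=0$.
\end{lemma}
\begin{proof}
Let $p\ne z$ be any maximizer and let $q\in\cR\setminus\{p\}$. There is $i\in I$ with
\begin{align} \label{eq:foc}
 (\alpha_ie-m_i)\cdot(q-p)\ge0.
\end{align}
Otherwise, a small move of $p$ toward $q$ would increase $\tau_i(p)-|p-z|$ for all $i\in I$, and would keep it above $a$ for $i\notin I$. The move stays in $\cR$ by convexity, so this would contradict maximality.

For this $i$, consider
\begin{align} \label{eq:g}
 g(\xi)=\big(\alpha_i|\xi-y(t)|+\rho_i\big)^2-|\xi-w_i(t)|^2.
\end{align}
Up to an affine function, $g(\xi)$ equals $(\alpha_i^2-1)|\xi|^2+2\alpha_i\rho_i|\xi-y(t)|$, so $g$ is strictly convex. Since $p-w_i(t)=(\alpha_i(\ell-t)+\rho_i)m_i$, we have
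\[
 g(p)=0,\qquad \nabla g(p)=2\big(\alpha_i(\ell-t)+\rho_i\big)(\alpha_ie-m_i).
\]
Strict convexity and \eqref{eq:foc} give $g(q)>0$, which is \eqref{eq:critical}. The computation $g(p)=0$ is valid for every $i\in I$ and gives the equality at $p$. Setting $t=0$ yields \eqref{eq:image}.

Finally, if there were two distinct maximizers $p$ and $q$, we could assume $p\ne z$. Then $\tau(q)=a+|q-z|\ge|q-y|$, contrary to \eqref{eq:image}.
\end{proof}

\subsection{Comparison of Two Extremal Paths}

When $h(x)>0$, define the \textit{switching surface}
\[
 \Sigma=\{z:|z-x|=h(z)\}.
\]
It is closed and does not contain $x$. Each $z\in\Sigma$ determines a path from $x$ through $z$ to $p(z)$, of length $\tau(p(z))>0$. We now show that straightening two such paths, while keeping their initial directions, cannot bring their endpoints closer together.

\begin{lemma} \label{lem:compare}
Let $h(x)>0$ and $z_1,z_2\in\Sigma$. Write $z_j=x+a_ju_j$ with $a_j>0$ and $|u_j|=1$, and let $p_j=p(z_j)$ and $\ell_j=\tau(p_j)$. Then
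\begin{align} \label{eq:compare}
 |p_1-p_2|^2\le|\ell_1u_1-\ell_2u_2|^2=(\ell_1-\ell_2)^2+\ell_1\ell_2|u_1-u_2|^2.
\end{align}
\end{lemma}
\begin{proof}
Let $e_j$ be the unit vector from $z_j$ to $p_j$, or any unit vector if $p_j=z_j$. Put $y_j=z_j-a_je_j$, so that $p_j=y_j+\ell_je_j$. Define
\[
 Q(s,t)=|y_1+se_1-y_2-te_2|^2-(s-t)^2.
\]
The terms in $s^2$ and $t^2$ cancel, so $Q(s,t)=c_0+c_1s+c_2t+c_3st$ with $c_0=|y_1-y_2|^2$. Let $\varepsilon_j=1/a_j-1/\ell_j\ge0$. Then
\begin{align}
 \frac{Q(a_1,a_2)}{a_1a_2}-\frac{Q(\ell_1,\ell_2)}{\ell_1\ell_2}
 &=c_0\Big(\frac{\varepsilon_1}{\ell_2}+\frac{\varepsilon_2}{\ell_1}+\varepsilon_1\varepsilon_2\Big)+c_1\varepsilon_2+c_2\varepsilon_1\nonumber\\
 &=\varepsilon_1\frac{Q(0,\ell_2)}{\ell_2}+\varepsilon_2\frac{Q(\ell_1,0)}{\ell_1}+\varepsilon_1\varepsilon_2c_0. \label{eq:identity}
\end{align}
If $p_1=z_1$, then $\varepsilon_1=0$. Otherwise $y_1$ is the image point of $z_1$, and \eqref{eq:image} with $q=p_2$ gives $Q(0,\ell_2)=|y_1-p_2|^2-\ell_2^2\ge0$. The first term of \eqref{eq:identity} is therefore nonnegative. So is the second, by symmetry, and so is the third. It remains to note that $Q(\ell_1,\ell_2)=|p_1-p_2|^2-(\ell_1-\ell_2)^2$ and that, by \eqref{eq:cos}, $Q(a_1,a_2)=a_1a_2|u_1-u_2|^2$.
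\end{proof}

\subsection{Value of the Game}

We can now prove the main result.

\begin{theorem} \label{theo:main}
Consider the game \eqref{eq:dyn}--\eqref{eq:payoff} with a nonempty closed convex retreat region $\cR$. The Defenders have a strategy, independent of $\cT$, under which every successful play satisfies $X(t)\in\cE$ for all $t\in[0,t_f]$. Consequently, for every nonempty closed target $\cT$, the game has the Value
\begin{align} \label{eq:value}
 V(\mbx)=\dist(\cE,\cT)=\min\big\{\dist(z,\cT):z\in\bR^n,\ p\in\cR,\ |x-z|+|z-p|\le\tau(p)\big\}.
\end{align}
The Value is finite if and only if $h(x)\ge0$. In that case the path of Lemma \ref{lem:safe} through any minimizing pair $(z,p)$ is optimal for the Intruder.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:safe}, only the first assertion needs proof. If $h(x)\le0$, it follows from Remark \ref{rem:tie}, since the segment described there lies in $\cE$. Assume $h(x)>0$.

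\textit{Step 1: A Lipschitz map for each Defender.} Fix $i$, and let $\Sigma_i$ be the set of $z\in\Sigma$ with $\tau_i(p(z))=\tau(p(z))$. Define
\begin{align} \label{eq:F}
 F_i(x)=d_i,\qquad F_i(z)=d_i+\alpha_i|z-x|\,\frac{p(z)-d_i}{|p(z)-d_i|}\quad(z\in\Sigma_i).
\end{align}
We claim that $F_i$ is $\alpha_i$-Lipschitz. Clearly $|F_i(z)-F_i(x)|=\alpha_i|z-x|$. For $z_1,z_2\in\Sigma_i$, use the notation of Lemma \ref{lem:compare} and write $p_j-d_i=(\alpha_i\ell_j+\rho_i)\nu_j$ with $|\nu_j|=1$. By \eqref{eq:cos},
\begin{align*}
 |p_1-p_2|^2&=\alpha_i^2(\ell_1-\ell_2)^2+(\alpha_i\ell_1+\rho_i)(\alpha_i\ell_2+\rho_i)|\nu_1-\nu_2|^2\\
 &\ge(\ell_1-\ell_2)^2+\ell_1\ell_2|\nu_1-\nu_2|^2.
\end{align*}
Comparison with \eqref{eq:compare} gives $|\nu_1-\nu_2|\le|u_1-u_2|$. Using \eqref{eq:cos} again,
\[
 |F_i(z_1)-F_i(z_2)|=\alpha_i|a_1\nu_1-a_2\nu_2|\le\alpha_i|a_1u_1-a_2u_2|=\alpha_i|z_1-z_2|.
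\]
This proves the claim. Extend $F_i$ to an $\alpha_i$-Lipschitz map of $\bR^n$ by Kirszbraun's theorem.

\textit{Step 2: The strategy.} Let $t_s\in(0,\infty]$ be the first time at which $X(t)\in\Sigma$. Up to time $t_s$, the Defenders play
\[
 D_i(t)=F_i(X(t)).
\]
Afterwards, they use the strategy of Theorem \ref{theo:II} for the state reached at $t_s$. These paths are admissible by Step 1, and the rule is nonanticipative.

\textit{Step 3: Confinement.} By continuity, $|X(t)-x|\le h(X(t))$ up to time $t_s$. It therefore suffices to consider a successful play with $t_f>t_s$. Let $z=X(t_s)$, $a=|z-x|$, and $p=p(z)$.

If $p=z$, choose $i$ with $z\in\Sigma_i$. Then $|z-d_i|=\alpha_ia+\rho_i$, and so $|z-F_i(z)|=\rho_i$. This is a capture at $t_s<t_f$, which is excluded.

Hence $p\ne z$, and Lemma \ref{lem:image} applies with $t=a$. We have $y(a)=z$, and $w_i(a)=F_i(z)=D_i(t_s)$ for all $i\in I$. Note that this is true even if $t_s>a$. Let $\tau^s$ be the function $\tau$ of the state at $t_s$. The lemma gives $\tau^s(q)\le|q-z|$ on $\cR$, with strict inequality for $q\ne p$. By Remark \ref{rem:tie}, applied at that state, the rest of the play follows the segment $[z,p]$. Every point $\xi$ of this segment satisfies $|x-\xi|+|\xi-p|\le a+|z-p|=\tau(p)$, and so belongs to $\cE$.
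\end{proof}

\begin{remark}
Theorem \ref{theo:main} also determines the winning regions. The Intruder can retreat safely if and only if $h(x)\ge0$. It can enter $\cT$ and then retreat safely if and only if $\cE\cap\cT\ne\emptyset$. For $\cR=\bR^n$ we have $\cE=\cA$, and the theorem reduces to confinement in the dominance region.
\end{remark}

\begin{remark}
If all $\rho_i>0$, the Defenders can approach the Value without instantaneous observations. For $0<\delta\le\min_i\rho_i/\alpha_i$, let them compute the above strategy for the radii $\rho_i-\alpha_i\delta$ and execute it with delay $\delta$. Each Defender stays within $\alpha_i\delta$ of its nominal position, so every nominal capture is a real one. Successful plays are then confined to $\{z:|z-x|\le h(z)+\delta\}$. These compact sets decrease to $\cE$, and so the guaranteed payoff tends to $V$ as $\delta\downarrow0$.
\end{remark}

\begin{corollary} \label{cor:first}
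Let $\cR$ be convex and $x\notin\cR$. Under the first-entry rule, the Value is $\dist(\cE\setminus\intr\cR,\cT)$, provided that $\cE=\emptyset$ or that this distance is attained at a point $z\in\cE\setminus\intr\cR$ with $[x,z)\cap\cR=\emptyset$. If $\cR$ is a half-space, the proviso holds for every closed target.
\end{corollary}
\begin{proof}
A play stopped at first entry never meets $\intr\cR$, so Theorem \ref{theo:main} gives the lower bound. Under the proviso, the path of Lemma \ref{lem:safe} through $z$ does not meet $\cR$ before reaching $z$. It is still successful when stopped at first entry. If $\cR$ is a half-space, then $[x,z)\cap\cR=\emptyset$ for every $z\notin\intr\cR$.
\end{proof}

\subsection{State-Feedback Equilibrium Solution} \label{sec:feedback}

The strategy of Theorem \ref{theo:main} remembers the initial state. For a convex target, the approach phase can be played from the current state alone. To show this, we need two geometric properties of $\cE$. Write $\omega(\xi)=|\xi-x|-h(\xi)$ and $\alpha_*=\min_i\alpha_i$.

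\begin{lemma} \label{lem:geom}
Let $h(x)>0$. Then $\cE$ is convex, and each $z\in\Sigma$ has a supporting hyperplane that meets $\cE$ only at $z$. Moreover,
\begin{align} \label{eq:error}
 \dist(\xi,\cE)\le\max\Big\{\frac{\alpha_*}{\alpha_*-1},\ \frac{2|\xi-x|^2}{h(x)^2}\Big\}\,\omega(\xi),\qquad\xi\notin\cE.
\end{align}
\end{lemma}
\begin{proof}
For each $z\in\Sigma$, we construct an affine function $L_z$ that vanishes at $z$ and is negative on $\cE\setminus\{z\}$.

If $p(z)=z$, choose $i$ with $\tau_i(z)=|z-x|$. The function $g(\xi)=(\alpha_i|\xi-x|+\rho_i)^2-|\xi-d_i|^2$ is strictly convex, as in \eqref{eq:g}. It vanishes at $z$ and is nonpositive on $\cE\subset\cA$. We can take $L_z(\xi)=\nabla g(z)\cdot(\xi-z)$.

If $p=p(z)\ne z$, let $y$ be the image point and take $L_z(\xi)=|\xi-x|^2-|\xi-y|^2$. Then $L_z(z)=0$, and $|x-y|\ge h(x)-h(y)=h(x)>0$. For $\xi\in\cE$, \eqref{eq:E} and \eqref{eq:image} give $q\in\cR$ with
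\[
 |x-\xi|+|\xi-q|\le\tau(q)\le|q-y|\le|y-\xi|+|\xi-q|.
\]
Thus $L_z(\xi)\le0$, and equality forces $q=p$ and $\xi\in[y,p]$. Since $L_z(y)>0$, the only zero of $L_z$ on $[y,p]$ is $z$.

Now let $\xi\notin\cE$. The open segment $(x,\xi)$ contains a point $z\in\Sigma$, and $L_z(x)<0=L_z(z)$ implies $L_z(\xi)>0$. Hence $\cE=\bigcap_{z\in\Sigma}\{L_z\le0\}$ is convex. For the same $\xi$ and $z$, if $p(z)=z$, then
\[
 \omega(\xi)\ge|\xi-x|-\tau(\xi)\ge(1-1/\alpha_*)|\xi-z|.
\]
If $p(z)\ne z$, then $L_z(x)=-|x-y|^2$ gives $L_z(\xi)=|x-y|^2|\xi-z|/|z-x|$. Also $h(\xi)\le|\xi-y|<|\xi-x|$, so
\[
 \omega(\xi)\ge|\xi-x|-|\xi-y|\ge\frac{L_z(\xi)}{2|\xi-x|}\ge\frac{h(x)^2}{2|\xi-x|^2}\,|\xi-z|.
\]
In both cases \eqref{eq:error} follows.
\end{proof}

\begin{theorem} \label{theo:feedback}
Let $\cR$ and $\cT$ be convex, and let $\cX_\mathrm{I}=\{\mbx:h(x)>0,\ V(\mbx)>0\}$. This set is open, and $V$ is locally Lipschitz on it. On $\cX_\mathrm{I}$, the minimizing pair $(z^\star,p^\star)$ in \eqref{eq:value} is unique, and the feedback laws
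\begin{align} \label{eq:feedback}
 u^\star(\mbx)=\frac{z^\star-x}{|z^\star-x|},\qquad v_i^\star(\mbx)=\frac{p^\star-d_i}{|p^\star-d_i|}
\end{align}
are continuous. Along every trajectory in $\cX_\mathrm{I}$, whatever the other side does, $V$ is nonincreasing if the Intruder uses $u^\star$, and nondecreasing if all Defenders use $v_i^\star$. From $\mbx\in\cX_\mathrm{I}$, the Defenders guarantee $J\ge V(\mbx)$ by using \eqref{eq:feedback} until the state leaves $\cX_\mathrm{I}$, and the strategy of Theorem \ref{theo:II} afterwards.
\end{theorem}
\begin{proof}
The function $\omega(\xi)$ is Lipschitz in the state, uniformly in $\xi$, and the sets $\cE$ are locally uniformly bounded. By \eqref{eq:error}, $\cE$ is therefore locally Lipschitz in the Hausdorff metric on the open set of states with $h(x)>0$. Hence $V$ is locally Lipschitz there, and $\cX_\mathrm{I}$ is open.

On $\cX_\mathrm{I}$, the minimizers of $\dist(\cdot,\cT)$ over $\cE$ form a convex set. None is interior to $\cE$, because $V>0$, so they all lie in $\Sigma$. By Lemma \ref{lem:geom}, there is only one, $z^\star$. The constraint in \eqref{eq:value} then forces $p^\star=p(z^\star)$. Along a sequence of states converging in $\cX_\mathrm{I}$, the minimizing pairs are bounded, and each of their limit points is a minimizing pair for the limit state. Uniqueness thus gives continuity. The denominators in \eqref{eq:feedback} do not vanish, since $\tau_i(p^\star)\ge|z^\star-x|>0$. Continuity also ensures that trajectories exist, and what follows applies to each of them.

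Let a superscript $t$ refer to the state at time $t$. Suppose that the Defenders use \eqref{eq:feedback}, and let $(z_\delta,p_\delta)$ be the minimizing pair at time $t+\delta$. As $\delta\downarrow0$, $p_\delta$ tends to the point at which all Defenders aim at time $t$. Hence $\tau^{t+\delta}(p_\delta)=\tau^t(p_\delta)-\delta+o(\delta)$, and
\[
 \omega^t(z_\delta)\le|X(t)-z_\delta|+|z_\delta-p_\delta|-\tau^t(p_\delta)\le\delta+\tau^{t+\delta}(p_\delta)-\tau^t(p_\delta)=o(\delta).
\]
By \eqref{eq:error}, $V^t\le V^{t+\delta}+o(\delta)$. Suppose instead that the Intruder uses \eqref{eq:feedback}, and let $(z^\star,p^\star)$ be the minimizing pair at time $t$. Then $|X(t+\delta)-z^\star|=|X(t)-z^\star|-\delta+o(\delta)$ and $\tau^{t+\delta}(p^\star)\ge\tau^t(p^\star)-\delta$. So $\omega^{t+\delta}(z^\star)\le o(\delta)$, and $V^{t+\delta}\le V^t+o(\delta)$. As $t\mapsto V^t$ is locally Lipschitz, both monotonicity claims follow.

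For the last claim, note that $X(t)\in\cE^t$ while the state is in $\cX_\mathrm{I}$, so $\dist(X(t),\cT)\ge V^t\ge V^0>0$. The state can therefore leave $\cX_\mathrm{I}$ only at a time $t_s$ with $h^{t_s}(X(t_s))=0$. Let $p$ be a limit point of $p^\star$ as $t\uparrow t_s$. Then $p\in\cR$ and $\tau^{t_s}(p)\ge|X(t_s)-p|$, so $p$ is the unique maximizer given by Lemma \ref{lem:image} for the point $X(t_s)$. By Remark \ref{rem:tie}, any successful continuation follows $[X(t_s),p]$. This segment is a limit of segments $[X(t),p^\star]\subset\cE^t$, so its distance from $\cT$ is at least $V^0$.
\end{proof}

\subsection{Nonconvex Retreat Regions}

Together with Theorem \ref{theo:main}, the next result shows that \eqref{eq:value} holds for all teams, targets, and initial states if and only if $\cR$ is convex.

\begin{theorem} \label{theo:sharp}
Let $\cR$ be closed and not convex, and consider one Defender with any speed $\alpha>1$ and zero capture radius. There are an initial state and a two-point target $\cT$ such that $\dist(\cE,\cT)>0$, but the Intruder achieves $J=0$ against every strategy of the Defender. The same is true under the first-entry rule.
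\end{theorem}
\begin{proof}
By Motzkin's theorem \cite[Sec.~1.2]{schneider}, a closed set in which every point of $\bR^n$ has a unique nearest point is convex. So some point, which we take as the origin, has two distinct nearest points $p_1,p_2\in\cR$, at distance $r>0$. If $|w|=\alpha r$, then
\begin{align} \label{eq:apol}
 \alpha^2|q-w/\alpha^2|^2-|q-w|^2=(\alpha^2-1)(|q|^2-r^2).
\end{align}
This is nonnegative on $\cR$ and vanishes at $p_1$ and $p_2$.

Place the Defender at a point $d$ of the hyperplane bisecting $[p_1,p_2]$, with $|d|>\alpha r$. Let $m_j$ be the unit vector from $d$ to $p_j$, so that $m_1\ne m_2$. Let $w_j=d+\alpha am_j$ be the point of $[d,p_j]$ with norm $\alpha r$. By symmetry, $a>0$ does not depend on $j$. Since $a\to0$ as $|d|\downarrow\alpha r$, we may assume $r/\alpha+a<r$. Put $z_j=w_j/\alpha^2$ and $\cT=\{z_1,z_2\}$. For $q\in\cR$, \eqref{eq:apol} gives
\[
 \tau(q)\le a+|q-w_j|/\alpha\le a+|q-z_j|,
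\]
with equality throughout at $q=p_j$. Thus $h(z_j)=a$.

We have $z_1-z_2=a(m_1-m_2)/\alpha$, whose norm is less than $2a$. So there is a point $c$ with $z_j=c+au_j$ and $|u_j|=1$ for $j=1,2$. It satisfies $|c|<r$. Since $|u_1-u_2|=|m_1-m_2|/\alpha$,
\[
 \kappa:=\tfrac12|u_1+u_2|>\tfrac12|m_1+m_2|=:\kappa'.
\]
Let $e=(u_1+u_2)/(2\kappa)$, so that $e\cdot u_j=\kappa$. Start the Intruder at $x=c-s^2e$, with $s>0$ small. Then $|x-z_j|>a=h(z_j)$, and so $\dist(\cE,\cT)>0$.

Let the Intruder move at unit speed in the direction $e$ for time $s$. For small $s$ there is no capture during this time, because $|c|<|d|$. For both $j$,
\[
 |X(s)-z_j|=a-\kappa s+O(s^2).
\]
The average over $j$ of $m_j\cdot(D(s)-d)$ is at most $\alpha\kappa's$. Hence, for at least one $j$,
\[
 \frac{|p_j-D(s)|}{\alpha}\ge\frac{m_j\cdot(p_j-D(s))}{\alpha}\ge a+|z_j-p_j|-\kappa's.
\]
If $s$ is small enough, independently of the Defender's path, the right-hand side is at least $|X(s)-z_j|+|z_j-p_j|$. Lemma \ref{lem:safe}, applied at time $s$, lets the Intruder visit $z_j$ and retreat to $p_j$. Its path stays in the open ball of radius $r$ until it reaches $p_j$, so it also complies with the first-entry rule.
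\end{proof}

For a half-space target, on the other hand, convexity of $\cR$ can be replaced by a separation condition. From now on we write $z=(\bar z,\hat z)\in\bR^{n-1}\times\bR$.

\begin{theorem} \label{theo:half}
Let $\cT=\{\hat z\ge l\}$ with $l>0$, let $\cR$ be any nonempty closed subset of $\{\hat z\le0\}$, and let $\hat x>0$. Under either termination rule, the Value is $\dist(\cE,\cT)$. If $h(x)\ge0$, it equals $\max\{l-\lambda,0\}$, where
\begin{align} \label{eq:lambda}
 \lambda=\max_{p\in\cR\cap\cA}\ \frac12\Big(\hat x+\hat p+\sqrt{\tau(p)^2-|\bar p-\bar x|^2}\Big).
\end{align}
\end{theorem}
\begin{proof}
The case $h(x)<0$ follows from Remark \ref{rem:tie}, which does not use convexity. Let $h(x)\ge0$. The ellipsoid indexed by $p$ in \eqref{eq:E} is nonempty exactly when $p\in\cA$, and the expression in \eqref{eq:lambda} is the height of its highest point. So $\lambda=\max_{z\in\cE}\hat z\ge\hat x$. The Intruder attains this height by Lemma \ref{lem:safe}, along an approach segment that avoids $\cR$.

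Let $S$ be the reflection in the hyperplane $\{\hat z=\lambda\}$. For $q\in\cR$, the segment $[Sx,q]$ meets this hyperplane at a point $z$ with $|x-z|+|z-q|=|Sx-q|$. As $z$ is not interior to $\cE$, it follows that $\tau(q)\le|Sx-q|$.

Let $t_s$ be the first time at which $\hat X(t)=\lambda$. Put $Y(t)=SX(t)$ up to $t_s$ and $Y(t)=X(t)$ afterwards. The path $Y$ is $1$-Lipschitz and depends nonanticipatively on $X$. Let the Defenders play against $Y$ the strategy of Theorem \ref{theo:II} for the state $(Sx,d_1,\dots,d_N)$. Consider a successful play with $t_s\le t_f$, and let $q=X(t_f)$. Then $t_s<t_f$, so $Y=X$ near $t_f$. Theorem \ref{theo:II} forces $\tau(q)=|Sx-q|=t_f$. Hence $Y$ descends along the segment $[Sx,q]$, and $\hat X\le\lambda$ on $[t_s,t_f]$. No successful play therefore rises above the height $\lambda$.
\end{proof}

\section{Explicit Formulas and an Example} \label{sec:closed}

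In this section, $\cR=\{\hat z\le0\}$, $\hat x>0$, and $h(x)\ge0$. We first extend \eqref{eq:LB} to a team of Defenders.

\begin{corollary} \label{cor:team}
Let $\cT=\{\hat z\ge l\}$ with $l>0$, let all $\rho_i=0$, and put $\delta_i=\bar d_i-\bar x$. Under either termination rule, the Value is $\max\{l-\frac12(\hat x+\sqrt G),0\}$, where
\begin{align} \label{eq:G}
 G=\min_{\mu_i\ge0,\ \sum_i\mu_i=1}\left[\frac{\big|\sum_i\mu_i\delta_i/\alpha_i^2\big|^2}{1-\sum_i\mu_i/\alpha_i^2}+\sum_i\mu_i\frac{|\delta_i|^2+\hat d_i^{\,2}}{\alpha_i^2}\right].
\end{align}
\end{corollary}
\begin{proof}
If $\hat z>0$ and $(z,p)$ satisfies the constraint in \eqref{eq:value}, then $p$ can be replaced by the point where $[z,p]$ meets $\partial\cR$, because $\tau$ is $1$-Lipschitz. So we may take $\hat p=0$ in \eqref{eq:lambda}. With $\xi=\bar p-\bar x$, the quantity under the square root becomes $\min_i\Gamma_i(\xi)$, where
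\[
 \Gamma_i(\xi)=\frac{|\xi-\delta_i|^2+\hat d_i^{\,2}}{\alpha_i^2}-|\xi|^2.
\]
The constraint $p\in\cA$ reads $\min_i\Gamma_i(\xi)\ge\hat x^2$. It holds for some $\xi$, hence at the unconstrained maximizer, and so it can be dropped. The function $\sum_i\mu_i\Gamma_i(\xi)$ is continuous, concave in $\xi$, and linear in $\mu$ on a compact simplex. By the minimax theorem \cite{sion}, $\max_\xi\min_i\Gamma_i=\min_\mu\max_\xi\sum_i\mu_i\Gamma_i$. Completing the square in $\xi$ gives \eqref{eq:G}.
\end{proof}

For $N=1$, we get $G=|\bar x-\bar d|^2/(\alpha^2-1)+\hat d^{\,2}/\alpha^2$, and the optimal retreat point has $\bar p=(\alpha^2\bar x-\bar d)/(\alpha^2-1)$. In the plane, these are the Value \eqref{eq:LB} and the retreat point of \cite{lee}. That this point is still optimal when Phase II begins is only sketched in \cite{lee}. It follows here from Lemma \ref{lem:image} with $t=a$.

For one Defender with any capture radius, the part of $\cE$ outside $\cR$ also has a simple description. It uses the hyperbolic barrier of the one-way game (cf.\ \cite{yan}).

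\begin{corollary}
Let $N=1$ and $\hat d>0$, and let
\[
 \cH=\Big\{y:\hat y\ge\sqrt{|\bar y-\bar d|^2/(\alpha^2-1)+\hat d^{\,2}/\alpha^2}\Big\}.
\]
A point $z\notin\cR$ belongs to $\cE$ if and only if $|z-x|+\rho/\alpha\le\dist(z,\cH)$.
\end{corollary}
\begin{proof}
We have $h=h_0-\rho/\alpha$, where $h_0$ is the function \eqref{eq:h} for zero capture radius. The inequality $h_0(y)\le0$ says that $\cR$ misses the open Apollonius ball with center $(\alpha^2y-d)/(\alpha^2-1)$ and radius $\alpha|y-d|/(\alpha^2-1)$. Equivalently, $\alpha^2\hat y-\hat d\ge\alpha|y-d|$, and squaring shows that this means $y\in\cH$. Since $h_0$ is $1$-Lipschitz, $h_0(z)\le\dist(z,\cH)$. If $z\notin\cR$ and $h_0(z)>0$, the image point of Lemma \ref{lem:image} lies in $\cH$ at distance $h_0(z)$ from $z$. Hence $\dist(z,\cH)=\max\{h_0(z),0\}$ outside $\cR$. This proves the claim when $|z-x|+\rho/\alpha>0$. In the remaining case, $z=x$ and both conditions hold.
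\end{proof}

As an example, take the planar data of \cite{lee}: $l=1$, $x=(0.5,0.1)$, and one Defender at $(0.1,0.9)$ with speed $1.2$ and zero capture radius. Corollary \ref{cor:team} gives $V\approx0.469$. An identical Defender at $(0.9,0.9)$ would achieve the same Value on its own. When both are present, the minimum in \eqref{eq:G} is attained at $\mu=(\frac12,\frac12)$, so $G=0.97/1.44$ and $V\approx0.540$. The Intruder then moves straight up to $z^\star\approx(0.5,0.460)$ and straight down to $(0.5,0)$.

Against either Defender alone, sliding this retreat point away from that Defender gains time to first order, and lengthens the path only to second order. Thus $z^\star$ is interior to both one-Defender reconnaissance sets. Unlike the dominance region, the reconnaissance set against a team can therefore be strictly smaller than the intersection of the individual sets.

\section{Conclusion} \label{sec:conclusion}

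The reconnaissance game against faster Defenders, with the retreat time chosen by the Intruder, was solved for every closed target and every closed convex retreat region. Its Value is the distance from the target to the set $\cE$, and convex retreat regions are exactly those for which this is always true. We have not determined the Value for general nonconvex retreat regions, nor under the first-entry rule when the retreat region blocks the optimal approach.

\end{document}
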